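# Exchangeability of GNN Representations by Message Passing Between Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Nair et al. (2026) showed that the embedding coordinates of a trained graph neural network (GNN) are exchangeable over the random initialization. We give a simpler proof of this theorem, for the same architectures, losses and optimizers. The idea is to treat the $D$ embedding coordinates, or channels, as the vertices of a complete graph whose edges carry the weights. Each of the twenty GNNs and graph transformers in the theorem then becomes an instance of one message passing recurrence on this graph. The input graph only determines the message functions, and these can be arbitrary. One change of summation variable replaces the separate weight transformations and equivariance calculations for the individual architectures. The proof needs neither densities nor smoothness.

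## 1 INTRODUCTION

It has been known since Hecht-Nielsen (1990) that the hidden units of a multi-layer perceptron (MLP) can be renumbered without changing the function it computes. Random initialization turns this algebraic fact into a probabilistic one. Tsuchida et al. (2019) proved that trained MLP weights are exchangeable, and Yi et al. (2025) obtained related results for convolution and attention layers. Nair et al. (2026, Theorem 5) proved that the coordinates of trained node embeddings are exchangeable for a large family of GNNs, and used this to design a hashing method for graph retrieval.

Such proofs have two parts. One finds a rearrangement of the weights that permutes the coordinates, and then shows that training respects it. The second part has a short standard proof (Tsuchida et al., 2019; Li et al., 2021; Yi et al., 2025). The first is laborious for GNNs, because gates, residual connections, attention and shared weights tie the layers together. Earlier work either checks an equivariance identity for each type of layer or operator (Xu et al., 2024; Nair et al., 2026), or develops a general theory of network symmetries (Lim et al., 2024; Kozyra and Bronstein, 2026).

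**Our contributions** We give a self-contained proof that checks one equivariance identity for all the architectures together.

—*One recurrence for all architectures:* Every network in the theorem passes messages between its own channels (Lemma 3). To see this, one only has to locate the places where different channels interact. These are dense layers, inner products and layer normalization, and in each of them the interaction is a sum over channels. No permutation appears in this step.

—*Exchangeability by substitution:* Renaming the channels in this recurrence, and in the update rule, gives the same equations back. This proves the theorem (Theorem 4). The recurrence also handles classifier heads and back-propagation through kinks.

## 2 PRELIMINARIES

**Notation** Let $[D]=\{1,\dots,D\}$. We call its elements *channels*. If an array $Y$ has an axis indexed by channels, $Y[d]$ is its slice at channel $d$. For a permutation $\pi$ of $[D]$, put $Y^\pi[d]=Y[\pi d]$. Equality in law is written $\overset{\mathrm{law}}{=}$. All maps, including the training updates, are assumed measurable.

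**Node embeddings** An input $G$ is a graph with features, or a finite list of such graphs. The network returns $X=\mathrm{GNN}_\theta(G)\in\mathbb R^{n\times D}$, with one row per node. Thus $X[d]\in\mathbb R^n$ is a *column*.

The parameter $\theta$ is a finite family of tensors. A *position* $p$ specifies a tensor and one of its entries. We write $\theta[p]$ for that entry, $\mathbf 1_p$ for the corresponding unit vector, and $\partial_p$ for the partial derivative.

**Definition 1** (Exchangeability; Aldous, 1985)**.** *The columns of a random matrix $X$ are exchangeable if $X^\pi\overset{\mathrm{law}}{=}X$ for every permutation $\pi$.*

Nair et al. state this as invariance of a density. If an exchangeable $X$ has a density, averaging it over all permutations gives an invariant version, so their statement follows. Definition 1 also applies when there is no density, as when a ReLU output is zero with positive probability.

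**Overview of the analysis** **(1)** We rewrite the network as message passing between channels. **(2)** We rename the channels in the equations that define a training run.

## 3 EXCHANGEABILITY OF GNN REPRESENTATIONS

We first fix the setting, then explain the idea on one layer, and finally state the results.

### 3.1 SETTING

The four hypotheses are those of Nair et al. (2026, Section 3.1 and Appendix E.1).

**(S1) Architectures** An encoder, consisting of one or more dense layers with their own weights, maps the raw features to node states. It is followed by any stack of the layers in Appendix D, which contains their whole list. Weights may be shared between rounds.

**(S2) Initialization** The tensors of $\theta_0$ are independent, and each has i.i.d. entries. Constant tensors are allowed.

**(S3) Loss** At step $t$, the loss on the batch $B_t$ is $L_t(\theta)=\ell_t(\mathrm{GNN}_\theta(B_t))$, where $\ell_t(X^\pi)=\ell_t(X)$ for all $X$ and $\pi$.

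**(S4) Optimizer** Each entry is updated from its own history:

$$\theta_{t+1}[p]=U_{t,p}\Big(\big(\theta_s[p],\ \partial_pL_s(\theta_s)\big)_{s\le t}\Big).\tag{1}$$

The rule $U_{t,p}$ is the same for all positions in a tensor. This is the general class in their Lemma 11. It contains SGD, momentum, AdaGrad, RMSProp, Adam and AdamW, whose buffers at $p$ are functions of the displayed history. To include clipping and normalization, the rule may also read the entrywise $\ell_q$ norms of the tensors and their gradients.

Nair et al. assume that the partial derivatives exist. We assign the value $0$ to any that does not. Batches, losses and update rules may be random, jointly independent of $\theta_0$.

### 3.2 WHY ONE RECURRENCE SUFFICES: AN INFORMAL EXPLANATION

Consider the graph convolution $X'=\sigma(SX\Theta)$, where $S$ is a normalized adjacency matrix. Read by rows, it passes messages between nodes along the entries of $S$. Read by columns, it says

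$$X'[d]=\sigma\Big(\sum_{e\in[D]}\Theta[e,d]\;SX[e]\Big).$$

Now channel $e$ sends the message $SX[e]$ to channel $d$, along an edge of weight $\Theta[e,d]$. Everything involving the input graph has moved inside the message function.

Message passing commutes with renaming the vertices, whatever the message function is (Gilmer et al., 2017). Hence the features that distinguish one GNN from another, such as its spectral filter or neighborhood aggregator, need no analysis.

### 3.3 FORMAL STATEMENTS

**Channel axes** Designate certain parameter axes of length $D$ as *channel axes*, at most two per tensor. Collect the tensors with no channel axis in $c$. Collect the $d$-th slices of those with one channel axis in $a[d]$, and the $(e,d)$-th slices of those with two in $W[e,d]$.

**Definition 2** (Channel message passing)**.** *A network is a channel message passing network if its channel axes can be designated so that the following holds. For every input $G$, there are maps $f_0,\dots,f_{K-1}$ between Euclidean spaces such that, for all $\theta$,*

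$$H_0[d]=(c,a[d]),\qquad H_{k+1}[d]=\sum_{e\in[D]}f_k\big(H_k[d],H_k[e],W[e,d]\big),\qquad X[d]=H_K[d].\tag{2}$$

The maps $f_k$ may depend on $G$ and $D$ in any way. They do not depend on $d$ or $e$.

**Reduction to channel message passing** The following lemma is the only place where the architectures enter (proven in Appendix C.1).

**Lemma 3.** *Every network in (S1) is a channel message passing network.*

**Main result** We now state the exchangeability theorem (proven in Appendix C.2).

**Theorem 4** (Exchangeability of embedding coordinates)**.** *Train a channel message passing network under (S2)–(S4). For every step $t\ge0$ and every input $G$, the columns of $\mathrm{GNN}_{\theta_t}(G)$ are exchangeable. In particular, this holds for every network in (S1).*

Taking $G$ to be one graph gives Theorem 5 of Nair et al. Taking it to be a pair of graphs gives their Proposition 6.

**Scope of the result** Normalization layers are included in Lemma 3. Appendix C.3 derives the other variants that Nair et al. discuss. It also shows that the partial derivatives in (1) may be replaced by the values that back-propagation returns.

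## 4 APPLICATION TO GRAPH RETRIEVAL

For a query graph and a corpus graph, Nair et al. use a transportation distance with cost matrix

$$C_{uv}=\sum_{d\in[D]}\rho\big(X^{(q)}[d]_u-X^{(c)}[d]_v\big),$$

where $\rho$ is a scalar cost. Permuting the channels of both embeddings leaves $C$ unchanged. Any loss computed from such matrices therefore satisfies (S3), whether the transport problem is solved exactly or by Sinkhorn iterations.

By Theorem 4, the $D$ pairs $(X^{(q)}[d],X^{(c)}[d])$ are exchangeable. Applying one function to each pair preserves this property, so the per-coordinate similarities between sorted columns are exchangeable too. This is the fact on which their hashing analysis builds.

## 5 CONCLUSIONS

A GNN can be read as a message passing network on its own channels. In this reading, exchangeability of trained embeddings comes from the usual vertex symmetry of message passing, applied to a complete graph with randomly initialized labels. To cover a new architecture, it suffices to write its interactions between channels as sums of the form (2).

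# Appendix

## A LIMITATIONS

**(1)** We reprove the exchangeability theorem. The concentration and hashing results of Nair et al. are separate statements and are not treated here. **(2)** The definitions of the listed layers must still be read once, to see which operations they use. Appendix D does this. **(3)** The encoder in (S1), which is Eq. (10) of Nair et al., cannot simply be dropped. A parameter-free layer applied to raw features has a deterministic output, whose columns are generally not exchangeable.

## B RELATED WORK

**Symmetry of training** The argument that a symmetric initialization stays symmetric under equivariant updates is not ours. Li et al. (2021), following Ng (2004), use it to prove sample complexity bounds. Tsuchida et al. (2019) use it to prove exchangeability in MLPs. The second half of Appendix C.2 is this argument.

**Exchangeability in neural networks** The shortest related proof we know is that of Yi et al. (2025, Theorem 2). It takes the weight symmetry as a hypothesis, to be verified for each architecture. The symmetry must also permute disjoint blocks of parameters, one block per unit. A recurrent matrix whose rows and columns move together does not have that form.

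Nair et al. (2026) handle such matrices. They construct weight transformations for each architecture, prove equivariance for gradients and optimizers, and integrate densities along the training trajectory. Substituting the standard training argument shortens their later steps, but leaves the constructions and their verification in place. Recurrence (2) removes these as well.

**General descriptions of weight symmetries** Kofinas et al. (2024) and Lim et al. (2024) regard weights as edge features on a graph of neurons. Lim et al. show that automorphisms of the computation graph preserve the network function, and that message passing on this graph can simulate the forward pass. Xu et al. (2024) verify forward and backward equivariance operator by operator. Kozyra and Bronstein (2026) infer which axes must be permuted together by solving constraints attached to the operators. Our channel axes play the role of one of their interfaces.

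We borrow the view of weights as edge features, but use a much smaller graph. It is the complete graph on $[D]$ for every architecture, depth and input. There are thus no automorphisms to identify and no constraints to solve.

**Tensor languages** The three operations in Appendix C.1 are modeled on the coordinatewise nonlinearity, moment and matrix multiplication of tensor programs (Yang, 2020). Applying a function slice by slice along an axis is the lifting of Chiang et al. (2021). Our contribution is to put the entire node axis inside a single coordinate, merge the three operations into (2), and prove the GNN theorem from that recurrence.

## C PROOFS

### C.1 PROOF OF LEMMA 3

**Lemma 3.** *Every network in (S1) is a channel message passing network.*

**Proof:** Call an intermediate array *channeled* if its feature axis is indexed by channels, and *plain* otherwise. For a plain array $Y$, read $Y[d]$ as $Y$ itself.

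We run the network one operation at a time. The state $H_k[d]$ stores $c$, $a[d]$, and $Y[d]$ for every array $Y$ computed so far. The choice $f_k(x,y,w)=(x/D,\ \varphi(x,y,w))$ keeps this state and appends

$$Y[d]=\sum_e\varphi\big(H_k[d],H_k[e],W[e,d]\big).$$

This provides three operations.

1. *Local operations:* $Y[d]=\psi(H_k[d])$, by taking $\varphi=\psi(x)/D$. These include any computation on $G$ and plain arrays, and any rule applied to each column separately. Examples are entrywise functions, and $Z\mapsto SZ$ with $S$ plain.
2. *Channel sums:* $Y=\sum_e\psi(H_k[e])$, which is plain.
3. *Channel mixing:* $Y[d]=\sum_eZ[e]\,\Theta[e,d]$, where $Z$ is stored and $\Theta$ has two channel axes.

Consider a dense layer $Z\mapsto Z\Theta+b$. Designate the row axis of $\Theta$ as a channel axis if the input is channeled. Designate its column axis, and the axis of $b$, if the output is channeled. Then the product is:

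- local, if $Z$ is plain;
- the channel sum $\sum_eZ[e]\,\Theta[e,:]$, if only the input is channeled;
- channel mixing, if both input and output are channeled.

Adding $b$ is local. If the input is a concatenation, split $\Theta$ into row blocks and add the products. Treating these blocks as separate tensors preserves (S2) and (S4).

As Appendix D records, each listed layer consists of dense layers, local operations and channel sums. A last round, with $f_{K-1}=\psi(x)/D$ for a coordinate projection $\psi$, extracts $X[d]$. ∎

### C.2 PROOF OF THEOREM 4

**Theorem 4.** *For a channel message passing network trained under (S2)–(S4), the columns of $\mathrm{GNN}_{\theta_t}(G)$ are exchangeable for all $t$ and $G$.*

**Proof:** Fix $\pi$. Let $\pi p$ be the position obtained by applying $\pi$ to the channel indices of $p$, and put $\theta^\pi[p]=\theta[\pi p]$. This rearranges the entries within each tensor, so $\theta_0^\pi\overset{\mathrm{law}}{=}\theta_0$ by (S2).

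Write (2) at channel $\pi d$, and replace the summation variable $e$ by $\pi e$:

$$H_0[\pi d]=(c,a[\pi d]),\qquad H_{k+1}[\pi d]=\sum_ef_k\big(H_k[\pi d],H_k[\pi e],W[\pi e,\pi d]\big).$$

These are the equations (2) for the parameter $\theta^\pi$ and the states $H_k^\pi$. Hence, for all $\theta$ and $G$,

$$\mathrm{GNN}_{\theta^\pi}(G)=\mathrm{GNN}_\theta(G)^\pi.\tag{3}$$

Now condition on the batches, losses and update rules. By independence, this does not change the law of $\theta_0$. Since $(\theta+h\mathbf 1_{\pi p})^\pi=\theta^\pi+h\mathbf 1_p$, equation (3) and (S3) give $L_s(\theta^\pi+h\mathbf 1_p)=L_s(\theta+h\mathbf 1_{\pi p})$ for all real $h$. Therefore

$$\partial_pL_s(\theta^\pi)=\partial_{\pi p}L_s(\theta).\tag{4}$$

If either derivative fails to exist, then both do, and both sides are $0$ by convention.

Write (1) at position $\pi p$. Using $U_{t,\pi p}=U_{t,p}$ and (4), we obtain

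$$\theta^\pi_{t+1}[p]=U_{t,p}\Big(\big(\theta_s^\pi[p],\ \partial_pL_s(\theta_s^\pi)\big)_{s\le t}\Big).$$

Any norms read by the rule are unchanged by the rearrangement. Thus $(\theta_t^\pi)_{t\ge0}$ is the training run started from $\theta_0^\pi$.

Let $F$ map the initial parameter to the embedding of $G$ at step $t$. By (3),

$$F(\theta_0)^\pi=F(\theta_0^\pi)\overset{\mathrm{law}}{=}F(\theta_0).$$

Averaging over the conditioned variables finishes the proof. ∎

### C.3 ADDITIONAL RESULTS ON EXCHANGEABILITY

**Classifier heads** Suppose the loss is $\ell(X,R)$, invariant in $X$ and arbitrary in a plain array $R$ computed by the network. For example, $R$ may be the logits of a dense classifier head. Use $\widetilde X[d]=(X[d],R)$ as the output, and let the loss recover $R$ as the average of its $D$ copies. This loss satisfies (S3). Theorem 4 applies to $\widetilde X$, and hence to $X$.

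**Concatenated output heads** When a final GAT layer with its own weights concatenates its heads, Nair et al. claim exchangeability only within each head. Take the coordinates of one head as the channels, and make all earlier layers plain. Let $R$ consist of the other heads, and apply the previous paragraph.

**Other aggregators** For SAGE, Nair et al. allow any aggregator that is assumed to be permutation equivariant. Such a step may be inserted between two rounds of (2). By assumption it takes relabeled states to relabeled states, so (3) still holds.

**Back-propagation through kinks** Suppose the loss is itself a plain array computed by the operations of Appendix C.1. This holds for dot-product, classification and transportation losses. Automatic differentiation assigns each $f_k$ a surrogate Jacobian $J_k$, using fixed conventions such as $\mathrm{ReLU}'(0)=0$, and applies the chain rule. The resulting derivative in a parameter direction $v$ satisfies

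$$\dot H_{k+1}[d]=\sum_eJ_k\big(H_k[d],H_k[e],W[e,d]\big)\,\big(\dot H_k[d],\dot H_k[e],\dot W[e,d]\big),$$

where $\dot H_0$ and $\dot W$ are read from $v$.

So $(H,\dot H)$ obeys a recurrence of the form (2), with parameter $(\theta,v)$. The derivative of the loss is plain, so by (3) it has the same value at $(\theta^\pi,v^\pi)$ as at $(\theta,v)$. Taking $v=\mathbf 1_{\pi p}$ gives (4) for the back-propagated gradient. The rest of the proof is unchanged.

## D LIST OF GNNs

We use the versions of the layers given by Nair et al. (2026, Appendices E.1.1 and F), where the original papers are cited.

**Which arrays are channeled** Raw data are plain. So are transformer queries, keys and values, attention scores and biases, and the computation of spectral filters. Every other dense layer has a channeled output exactly when its output width is $D$. Feature arrays that are added or gated together have equal widths, so they are of the same kind. Shared weights receive the same designation in every round.

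Below, $S$, $S_1$ and $S_2$ are plain matrices, so left multiplication by them is local.

**(1) GCN, ChebConv, SGConv, TAGConv, SSGConv, APPNP, MFConv, GIN, SpecFormer.** The layer is a sum of terms $SX$ or $SX\Theta$, possibly followed by an activation or an MLP. For the first six, $S$ is a polynomial in a normalized adjacency or Laplacian matrix. For MFConv, it is the identity or the adjacency matrix $A$, restricted to rows of a given degree. For GIN, it is $(1+\epsilon)I+A$. For SpecFormer, it is the learned spectral filter.

**(2) Gated GNN, SAGE, ResGatedGraphConv.** The products $S_1X$ and $S_2X$ copy endpoint states to the edges. Dense layers and entrywise functions produce the messages. Neighborhood sums, means or maxima act on each column separately. The update, whether a sum, an MLP or a GRU, again uses only dense layers and entrywise functions.

**(3) GAT.** A head computes $Y=X\Theta$ and returns $SY$. Its attention matrix $S$ is a function of $G$, $Yr_1$ and $Yr_2$, where $r_1,r_2$ are the two halves of the attention vector. Both products are dense layers with plain output. Heads are added, averaged, or concatenated as input to a dense layer.

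**(4) AGNNConv.** The output is $SX$. The matrix $S$ is a function of $G$, a scalar parameter, and the channel sum $XX^\top=\sum_eX[e]X[e]^\top$.

**(5) Graph Transformer, Graphormer, SAN, Exphormer, NodeFormer, Gophormer.** Besides residual additions, MLPs and normalization, the layer computes

$$\mathrm{Att}(X\Theta_Q,\ X\Theta_K,\ X\Theta_V)\,\Theta_O.$$

The map $\mathrm{Att}$ contains all heads, biases, masks and kernels. It acts on plain arrays, so it is local whatever its form. Any independent sampling inside it is treated as part of the input and conditioned on. Learned centrality and virtual-node embeddings are dense layers on one-hot data. The positional encoder of SAN is another transformer of this type, followed by pooling over rows.

**(6) Normalization.** Batch normalization standardizes each column over the batch, so it is local. Layer normalization of a channeled array $Z$ is local once the channel sums $\sum_eZ[e]$ and $\sum_eZ[e]\odot Z[e]$ are stored. In both cases, the scale and shift have a channel axis exactly when $Z$ does.
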